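# Sharp weight conditions for weak convergence of the hybrid iteration for an infinite family of nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\{T_i\}_{i=1}^\infty$ be nonexpansive self-mappings of a closed convex subset of a real uniformly convex Banach space, with a common fixed point. We study the hybrid iteration, with summable hybrid term, whose $k$th sweep applies $T_1,\dots,T_{m_k}$. Here $\{m_k\}$ is nondecreasing and unbounded, and $T_i$ always receives the weight $c_i\in(0,b]$, where $b<1$. Put $C_k=c_1+\dots+c_{m_k}$. We prove that the iteration converges weakly for all families in all Hilbert spaces if and only if
$$\sup_k C_k\big(C_k-C_{k-\lceil C_k^3\rceil}\big)<\infty .$$
For the order $1;\,1,2;\,1,2,3;\dots$ and nonincreasing weights, this means $c_1+\dots+c_k=O(k^{1/5})$. We also prove weak convergence for certain nonsummable weights in every uniformly convex space with Opial's property or a Fréchet differentiable norm. In the same order, the weights $c\,i^{-\sigma}$ ($0<c<1$, $\sigma\ge0$) work in all Hilbert spaces exactly when $\sigma\ge4/5$, and in all uniformly convex Opial spaces exactly when $\sigma\ge1$. These results correct and sharpen a weak convergence theorem of Deng.

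**Mathematics Subject Classification:** 47H09; 47J25.

## 1 Introduction

Throughout, $E$ is a real uniformly convex Banach space and $K\subset E$ is nonempty, closed and convex. A mapping is *$L$-Lipschitzian* if it multiplies distances by at most $L$, and *nonexpansive* if one can take $L=1$. We are given nonexpansive mappings $T_i:K\to K$ whose set $F$ of common fixed points is nonempty.

The hybrid iteration goes back to Wang [1] in Hilbert spaces and to Osilike et al. [2] in Banach spaces. For a family of mappings it reads
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)\big(T_{i(n)}x_n-\lambda_{n+1}\mu A(T_{i(n)}x_n)\big),\qquad x_1\in K,\tag{1.1}$$
where $A:K\to E$ is Lipschitzian, $\mu>0$, $\lambda_n\in[0,1)$ and $\sum\lambda_n<\infty$. We assume that the iterates stay in $K$, which is automatic if $K=E$ or $\lambda_n\equiv0$. Finite families were treated by Wang, Chen and Du.

**Theorem 1.1** [3]. *Let $K=E$ satisfy Opial's condition, let $i(n)$ run cyclically through a finite family, and let $\{\alpha_n\}$ lie in a compact subinterval of $(0,1)$. Then $\{x_n\}$ converges weakly to a point of $F$.*

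Deng stated the following extension to infinite families.

**Assertion 1.2** [4, Theorem 3.3]. *Let $E$ satisfy Opial's condition, let $i(n)$ follow the order $1;\,1,2;\,1,2,3;\dots$, and let $\{\alpha_n\}$ lie in a compact subinterval of $(0,1)$. Then $\{x_n\}$ converges weakly to a point of $F$.*

This assertion is not correct (Remark 3.7), so the question is which weights make the method converge.

The usual theory for infinite families does not answer it. That theory rests on Browder's admissible controls [5], in which each index recurs with bounded gaps; see Barshad and Censor [6] for recent work. For linear orthogonal projections, Eskandari and Moslehian [7] allow finitely many indices to have unbounded gaps. In Deng's order every index has unbounded gaps. Tseng's quasi-cyclic orders [8] allow growing cycles, but his result concerns finite families in Hilbert space and gives a weakened form of convergence. If the total weight of a cycle stays bounded, the cycles are uniformly averaged mappings and routine arguments apply (compare [9]). Our concern is the case where this total weight tends to infinity.

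We call a *schedule* a sequence of integers $1\le m_1\le m_2\le\cdots$ tending to infinity, together with weights $c_i\in(0,b]$, where $b<1$. In (1.1) we take the order
$$1,\dots,m_1;\quad1,\dots,m_2;\quad\dots,\qquad\text{with}\qquad 1-\alpha_n=c_{i(n)}.\tag{1.2}$$
The $k$th group of steps is the $k$th *sweep*. Deng's order is the case $m_k=k$. Put
$$C_k=\sum_{i\le m_k}c_i,\qquad P_k=\prod_{i\le m_k}(1-c_i),$$
with $m_k=C_k=0$ for $k\le0$. We use two conditions:
$$C_{k+1}-C_k=O(P_k^{1+\theta})\quad\text{for some }\theta>0,\tag{U}$$
$$\sup_k\,C_k^{p-1}(C_k-C_{k-L_k})<\infty,\quad\text{where }L_k=\lceil C_k^{p^2-1}\rceil.\tag{H$_p$}$$

Theorem 3.2 concerns spaces with Opial's property or a Fréchet differentiable norm. It gives weak convergence under (U), and under (H$_p$) when the modulus of convexity has power type $p$. Theorem 3.4 shows that (H$_2$) is necessary and sufficient in Hilbert spaces, with no regularity assumption on the schedule. Theorem 3.5 gives a much more restrictive necessary condition for the class of all uniformly convex Opial spaces. Together they yield the exact exponents $4/5$ and $1$ in Corollary 3.6.

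Two earlier ideas enter the proofs. Bounding all mutual distances of averaged iterates by a recursion is due to Baillon and Bruck [10]; see [11] for perturbed iterations. Prescribing an orbit and extending the mapping by Kirszbraun's theorem comes from Genel and Lindenstrauss [12], and orbits that follow a curve on the unit sphere also appear in Hundal's example [13].

## 2 Preliminaries

The space $E$ satisfies *Opial's condition* if $x_n\rightharpoonup x$ and $y\ne x$ imply $\limsup\|x_n-x\|<\limsup\|x_n-y\|$. Its modulus of convexity $\delta_E$ has *power type* $p\ge2$ if $\inf_{0<\varepsilon\le2}\delta_E(\varepsilon)/\varepsilon^p>0$. Hilbert spaces satisfy Opial's condition and have power type $2$.

The following known results will be used.

**Lemma 2.1** (see [4, Lemma 2.1]). *If nonnegative sequences satisfy $a_{n+1}\le(1+\delta_n)a_n+b_n$ and $\sum(\delta_n+b_n)<\infty$, then $\{a_n\}$ converges.*

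**Lemma 2.2** [14]. *For each $\rho>0$ there is a continuous, strictly increasing, convex function $g$ with $g(0)=0$ such that*
$$\|tx+(1-t)y\|^2\le t\|x\|^2+(1-t)\|y\|^2-t(1-t)g(\|x-y\|)$$
*whenever $\|x\|,\|y\|\le\rho$ and $t\in[0,1]$. If $\delta_E$ has power type $p$, there is $\kappa>0$ such that, for all $x,y\in E$ and $t\in[0,1]$,*
$$\|tx+(1-t)y\|^p\le t\|x\|^p+(1-t)\|y\|^p-\kappa t(1-t)\|x-y\|^p.$$

**Lemma 2.3** [15]. *If $T:K\to K$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Lemma 2.4** [16]. *Let the norm of $E$ be Fréchet differentiable, with duality mapping $J$. Suppose that $z_{n+1}=W_nz_n$, where the $W_n:K\to K$ are nonexpansive and fix $q_1$ and $q_2$. Then $\lim\langle z_n,J(q_1-q_2)\rangle$ exists.*

**Lemma 2.5** (Kirszbraun–Valentine [17]). *A nonexpansive mapping from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space.*

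## 3 Main results

Write $S_i=(1-c_i)\mathrm{Id}+c_iT_i$.

**Lemma 3.1.** *Let $\{x_n\}$ be given by (1.1) and (1.2). Suppose that (U) holds, or that $\delta_E$ has power type $p$ and (H$_p$) holds. Then*

1. *$\lim\|x_n-q\|$ exists for every $q\in F$;*
2. *$\lim\|x_n-T_ix_n\|=0$ for every $i\ge1$.*

*Proof.* (1) If $A$ is $L$-Lipschitzian, then
$$\|x_{n+1}-q\|\le(1+\mu L\lambda_{n+1})\|x_n-q\|+\mu\lambda_{n+1}\|Aq\|,$$
and Lemma 2.1 applies.

(2) By (1) the sequence is bounded, so $\sum\|x_{n+1}-S_{i(n)}x_n\|<\infty$. If the hybrid term is switched off from some sweep onward, each iterate changes by at most the corresponding tail of this series. It therefore suffices to treat orbits with $x_{n+1}=S_{i(n)}x_n$ from some sweep onward. Only those sweeps are considered below.

Fix $q\in F$ and a ball about $q$, of diameter $d$, containing the orbit. Its intersection with $K$ is invariant under every $T_i$. Let $y_k=x_{k,0}$ be the starting point of sweep $k$, and let $x_{k,i}=S_ix_{k,i-1}$. Thus $y_{k+1}=W_ky_k$, where $W_k=S_{m_k}\cdots S_1$. Put
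$$v_k=\|y_{k+1}-y_k\|,\qquad R_k=\max_{i\le m_k}\|x_{k,i}-y_k\|.$$
Nonexpansiveness gives $\|x_{k+1,i}-x_{k,i}\|\le v_k$ for $i\le m_k$. Hence
$$v_k\le R_k,\qquad R_k-R_{k+1}\le2v_k,\qquad v_{k+1}\le v_k+d(C_{k+1}-C_k).\tag{3.1}$$
If $x_n$ belongs to sweep $k$ and $i\le m_k$, comparison with $x_{k,i-1}$ gives $\|x_n-T_ix_n\|\le(4+2/c_i)R_k$. So it is enough to prove that $R_k\to0$.

*Step 1: a bound valid in every uniformly convex space.* Let $W$ be a composition of some of the $S_i$, and let $P$ be the product of the corresponding numbers $1-c_i$. By induction on the number of factors,
$$W=P\,\mathrm{Id}+(1-P)N,\quad\text{where }N:K\to K\text{ is nonexpansive and }Nq=q.\tag{3.2}$$
Lemma 2.2 and the convexity of $g$ then give, for $x\in K$ in the ball,
$$\|Wx-q\|^2\le\|x-q\|^2-Pg(\|x-Wx\|).$$

Fix an integer $\nu\ge1$ and an index $i$ attaining $R_k$. Cut $1,\dots,i$ into consecutive blocks, closing a block as soon as its product falls below $P_k^{1/\nu}$. There are at most $\nu$ blocks, each with product at least $(1-b)P_k^{1/\nu}$. One of them moves the iterate by at least $R_k/\nu$. Summing the resulting decreases of $\|y_k-q\|^2$, we get
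$$\sum_kP_k^{1/\nu}g(R_k/\nu)<\infty.\tag{3.3}$$
If $\{C_k\}$ is bounded, then $\inf P_k>0$ and we are done. From now on $C_k\to\infty$, so $P_k\to0$.

*Step 2: a sufficient condition.* Suppose that there are numbers $\omega_k>0$ and a continuous, strictly increasing function $\psi$ with $\psi(0)=0$ such that
$$\sum\omega_k=\infty,\qquad\sum\omega_k\psi(R_k)<\infty,\qquad v_k=O(\omega_k).\tag{3.4}$$
The first two conditions give $\liminf R_k=0$. The function $\Psi(r)=\int_0^r\psi$ is convex, so (3.1) yields
$$\Psi(R_k)-\Psi(R_{k+1})\le\psi(R_k)(R_k-R_{k+1})\le B\omega_k\psi(R_k)$$
for a constant $B$. Therefore $\Psi(R_k)\le B\sum_{j\ge k}\omega_j\psi(R_j)\to0$. It remains to verify (3.4).

*Step 3: the case (H$_p$).* Take $\omega_k=C_k^{1-p}$ and $\psi(r)=r^p$. Put $r_{k,i}=\|x_{k,i-1}-T_ix_{k,i-1}\|$. Lemma 2.2 gives $\sum_k\sum_{i\le m_k}c_ir_{k,i}^p<\infty$. Since $R_k\le\sum_ic_ir_{k,i}$, Hölder's inequality shows that
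$$Z:=\sum_k\omega_kR_k^p<\infty.$$
By (H$_p$) we have $C_k-C_{k-L_k}\to0$, so $k-L_k\to\infty$. Also $L_k\ge\omega_k^{-p-1}$. For large $k$, some $j\in(k-L_k,k]$ therefore satisfies
$$\omega_kv_j^p\le\omega_jR_j^p\le Z/L_k\le Z\omega_k^{p+1}.$$
By (3.1) and (H$_p$),
$$v_k\le Z^{1/p}\omega_k+d(C_k-C_{k-L_k})=O(\omega_k).$$
Finally, $\sum_{k-L_k<j\le k}\omega_j\ge L_k\omega_k\to\infty$. This proves (3.4).

*Step 4: the case (U).* Fix an integer $\nu\ge4/\theta$, and take $\omega_k=P_k^{1/\nu}$ and $\psi(r)=g(r/\nu)$. The second condition in (3.4) is then (3.3).

Put $u_k=P_k^{-1-\theta}$, so that $C_{k+1}-C_k\le M/u_k$ for some $M$. Then $P_{k+1}/P_k\ge1-M/u_k$, which implies $u_{k+1}-u_k=O(1)$. Thus $u_k=O(k)$, and $\sum\omega_k\ge\sum1/u_k=\infty$.

Fix a large $k$, and put $P=P_k$, $h=\lceil1/\omega_k\rceil$ and $D=2h^2/P$. Both $h^3/P$ and $D$ are $o(u_k)$. Hence $k-D\to\infty$, and for $k-D-1\le j\le k$ we have $u_j\ge u_k/2$ and
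$$C_{j+1}-C_j\le P/h^3.\tag{3.5}$$
We claim that, whenever $j\le k$ and $j\le l\le\min\{j+h,k+1\}$,
$$\|y_l-y_j\|\le G(j,l):=d\left[\frac{(l-j)(2h-l+j)}{h^2}+\frac{2k+1-j-l}{D}\right].\tag{3.6}$$
We argue by induction on $j+l$. The claim is immediate if $l=j$, if $l=j+h$, or if $2k+1-j-l\ge D$. In the remaining case $j>k-D$, and we use the identity
$$(1+P)(y_l-y_j)=P(y_{l-1}-y_j)+P(y_l-y_{j-1})+\big[(y_l-Py_{l-1})-(y_j-Py_{j-1})\big].$$
Since $P\le P_{l-1}$, (3.2) shows that $W_{l-1}-P\,\mathrm{Id}$ is $(1-P)$-Lipschitzian. By (3.5), $\|W_{l-1}y_{j-1}-W_{j-1}y_{j-1}\|\le dP/h^2$. The induction hypothesis therefore gives
$$(1+P)\|y_l-y_j\|\le PG(j,l-1)+PG(j-1,l)+(1-P)G(j-1,l-1)+\frac{dP}{h^2}.$$
The right side equals
$$(1+P)G(j,l)+d\Big(-\frac{2P}{h^2}+\frac2D+\frac P{h^2}\Big)=(1+P)G(j,l).$$
This proves (3.6). In particular, $v_k\le G(k,k+1)\le2d/h\le2d\omega_k$, so (3.4) holds. ∎

**Theorem 3.2.** *Let $E$ be uniformly convex, and let it satisfy Opial's condition or have a Fréchet differentiable norm. Suppose that (U) holds, or that $\delta_E$ has power type $p$ and (H$_p$) holds. Then the sequence given by (1.1) and (1.2) converges weakly to a point of $F$.*

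*Proof.* By Lemmas 3.1 and 2.3, the sequence is bounded and all its weak cluster points lie in $F$. Let $q_1,q_2$ be two of them.

Under Opial's condition, $q_1\ne q_2$ would make each of the limits $\lim\|x_n-q_1\|$ and $\lim\|x_n-q_2\|$ smaller than the other.

Suppose instead that the norm is Fréchet differentiable. Lemma 2.4 applies to the eventually unperturbed orbits in the preceding proof, and these approximate $\{x_n\}$ uniformly. Hence $\lim\langle x_n,J(q_1-q_2)\rangle$ exists. Evaluating it along the two subsequences gives $\|q_1-q_2\|^2=0$. ∎

The two necessity results use a common framework. Let $\mathcal H=L^2(\mathbb R)\oplus\mathbb Re$, with Hilbert norm $|\cdot|$ and $|e|=1$. Fix a smooth even function $\varphi\ge0$, supported in $[-1,1]$ and nonincreasing on $[0,\infty)$, with $|\varphi|=1$. Put
$$\gamma(s)=\varphi(\cdot-s).$$
Since $\varphi$ is a mixture of indicators of symmetric intervals, $\langle\gamma(s),\gamma(t)\rangle$ is a nonincreasing function of $|s-t|$. It vanishes for $|s-t|\ge2$. For a set $I$ of indices, write $c(I)=\sum_{i\in I}c_i$.

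We shall prescribe *approximate orbits*. A step with index $i$ from $z$ to $z'$ has *error* $|z'-S_iz|$. Jumps between steps are allowed, and their lengths also count as errors.

A *stage* with initial data $(k_0,s^-)$ consists of an integer $k_1>k_0$, a number $s^+\ge s^-$, mappings $T_i:\mathcal H\to\mathcal H$ for $m_{k_0}<i\le m_{k_1}$, and an approximate orbit for the sweeps $k_0+1,\dots,k_1$ leading from $\gamma(s^-)$ to $\gamma(s^+)$. We require the following.

- **(S1)** Each sweep starts at some $\gamma(s)$ with $s\ge s^-$, and rests there during the steps $i\le m_{k_0}$.
- **(S2)** Each new mapping fixes $0$ and every $\gamma(s)$ with $s\ge s^+$.
- **(S3)** The approximate orbit visits a point $z$ with $\langle z,e\rangle\ge1/2$.

The first stage has initial data $(0,0)$, and each stage passes $(k_1,s^+)$ to the next. By (S1) and (S2), mappings from earlier stages cause no error. New mappings that we leave unspecified are the identity, and the approximate orbit rests during their steps.

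**Lemma 3.3.** *Suppose that an infinite succession of stages has total error at most $1/16$, and that all $T_i$ are nonexpansive for a norm satisfying $|x|\le\|x\|\le2|x|$. Then $0\in F$, and the orbit $x_1=\gamma(0)$, $x_{n+1}=S_{i(n)}x_n$ does not converge weakly.*

*Proof.* By nonexpansiveness, the true orbit stays within $1/8$ of the approximate one. Thus $\langle x_n,e\rangle\le1/8$ at the start of each sweep, whereas $\langle x_n,e\rangle\ge3/8$ at some time in each stage. ∎

Call a schedule *convergent for a class of spaces* if the sequence given by (1.1) and (1.2) converges weakly to a point of $F$ for every space in the class and all data as in Section 1.

**Theorem 3.4.** *A schedule is convergent for Hilbert spaces if and only if*
$$\sup_kC_k\big(C_k-C_{k-\lceil C_k^3\rceil}\big)<\infty.\tag{H$_2$}$$
*If (H$_2$) fails, weak divergence occurs with $K=E=\ell_2$ and $\lambda_n\equiv0$.*

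*Proof.* Sufficiency is contained in Theorem 3.2. Suppose that (H$_2$) fails. Since $\mathcal H$ is isometric to $\ell_2$, Lemma 3.3 reduces the proof to constructing, from any initial data, a stage with nonexpansive mappings and arbitrarily small error.

The stage uses three blocks of indices, $I<J<N$. Block $N$ accelerates the point along $\gamma$. Block $J$ takes over the speed so gained, and eventually stops the point. Block $I$ turns the point through a full circle when it passes a chosen position.

*Step 1: choice of the blocks.* Fix a large integer $\Lambda$. Choose $k$ so that $C=C_k$, $L=\lceil C^3\rceil$ and $\Delta=C_k-C_{k-L}$ satisfy
$$C\Delta\ge2\Lambda^5,\qquad C\ge\Lambda^2+10(C_{k_0}+2).$$
This is possible because $C\Delta$ is unbounded and $\Delta\le C$.

The indices $i>m_{k_0}$ with $c_1+\dots+c_i\le C/2$ have total weight at least $2C/5+1$. Split them into consecutive blocks $I<J$, each of weight at least $C/5$.

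The indices in $(m_{k-L},m_k]$ with $c_1+\dots+c_i>C/2$ have total weight at least $\min\{\Delta,C/2\}\ge\Delta/2$. Divide the integers in $(k-L,k]$ into at most $\Lambda^3$ intervals, each with at most $\lceil L/\Lambda^3\rceil$ elements. For one interval, those of these indices that first appear during its sweeps form a block $N$ with $c(N)\ge\Delta/(2\Lambda^3)$.

Let $\kappa(i)$ be the first sweep containing $i$. Let $k'$ and $k''$ be the least and greatest values of $\kappa$ on $N$. With $V=\Lambda/C$, we have
$$V\le\frac1\Lambda,\qquad c(I),c(J)\ge\frac{\Lambda}{5V},\qquad c(N)\ge\Lambda V,\qquad k''-k'\le V^{-3}.\tag{3.7}$$

*Step 2: the planned motion.* For $i\in N$, put $M_i=c(\{j\in N:j\le i\})$ and
$$w_i=V\,\frac{M_i^2-(M_i-c_i)^2}{c(N)^2},\qquad V_i=\sum_{j\in N,\,j\le i}w_j=\frac{VM_i^2}{c(N)^2}.$$
Since $w_i\le2Vc_iM_i/c(N)^2$,
$$\sum_{i\in N}w_i=V,\qquad\sum_{i\in N}\frac{w_i^2}{c_iV_i}\le\frac{4V}{c(N)}\le\frac4\Lambda.\tag{3.8}$$

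From now on $k>k_0$ denotes an arbitrary sweep. It will start at $\gamma(s_k)$, where
$$N_k=\{i\in N:i\le m_k\},\qquad v_k=\sum_{i\in N_k}w_i,\qquad s_{k_0+1}=s^-,\qquad s_{k+1}=s_k+v_k.$$
Thus $v_k=0$ for $k<k'$, and $v_k=V$ for $k\ge k''$. Put $s^*=s_{k''}$. Let $\ell$ be the first index with $s_\ell\ge s^*+2$, and let $k_1$ be the first with $s_{k_1+1}\ge s^*+10$. Set $s^+=s_{k_1+1}+V$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,3]$ and to $0$ on $[4,\infty)$. Define
$$a_i=w_i\,\chi(\cdot-s_{\kappa(i)})\quad(i\in N),\qquad a=V-\sum_{i\in N}a_i.$$
Then $0\le a\le V$, and all $a_i$ vanish on $[s^*+4,\infty)$. If $i\in N\setminus N_k$, then $s_{\kappa(i)}\ge s_k$. Consequently,
$$a+\sum_{i\in N_k}a_i=v_k\quad\text{on }(-\infty,s_k+3].\tag{3.9}$$

*Step 3: the mappings.* Let $u$ be a smooth function on $\mathbb R$, bounded together with each of its derivatives, and let $\phi_t$ be the flow of $\dot\xi=u(\xi)$. The maps $f\mapsto(f\circ\phi_{-t})\sqrt{\phi_{-t}'}$ form a group of linear isometries of $L^2(\mathbb R)$. On test functions its generator is
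$$D_uf=-uf'-\tfrac12u'f.$$
Let $U_u$ be the isometry at $t=1$, extended to $\mathcal H$ by $U_ue=e$. Taylor's formula gives
$$|U_uf-f-D_uf|\le\tfrac12|D_u^2f|\qquad(f\in C_c^\infty(\mathbb R)).\tag{3.10}$$
In particular, $U_uf=f$ if $u$ vanishes on an interval containing the support of $f$.

For $i\in I$, let $T_i$ be the rotation through $\vartheta=2\pi/c(I)$ in the plane spanned by $\gamma(s_\ell)$ and $e$, acting as the identity on the orthogonal complement. For $i\in N$, let $T_i=U_{a_i/c_i}$.

For $i\in J$, let $T_i$ be a nonexpansive mapping that agrees with $U=U_{a/c(J)}$ on
$$X=\{f\in L^2:\operatorname{supp}f\subset(-\infty,s^*+7]\}\cup\{\gamma(s):s^*+5\le s\le s_{k_1+1}\}$$
and fixes every $\gamma(t)$ with $t\ge s^+$. Since $U$ is a linear isometry, Lemma 2.5 provides such a mapping once we check that
$$\langle Uf,\gamma(t)\rangle\ge\langle f,\gamma(t)\rangle\qquad(f\in X,\ t\ge s^+).$$
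On the first part of $X$ both sides vanish, because $U$ moves supports by at most $1$. On the second part, $U\gamma(s)=\gamma(s+V/c(J))$ and $s\le s+V/c(J)\le t$, so the inequality holds.

All these mappings satisfy (S2). By (3.9) and the choice of $\ell$, those in $I\cup J$ also fix $\gamma(s^-)$. Hence the approximate orbit can rest at $\gamma(s^-)$, without error, during the sweeps $k<k'$.

*Step 4: the errors in one sweep.* Let $k'\le k\le k_1$, and write $s=s_k$ and $v=v_k$. The implied constants below depend only on $\varphi$ and $\chi$.

In block $I$, let step $i$ rotate the point through $c_i\vartheta$. The block then begins and ends at $\gamma(s)$. Comparing this rotation with $S_i$ by Taylor's formula, the error of step $i$ is at most $c_i\vartheta^2$, and it is zero unless $|s-s_\ell|<2$. That inequality forces $k>k''$, so it holds in at most $4/V+1$ sweeps. By (3.7), block $I$ contributes $O(1/\Lambda)$ over the whole stage. In sweep $\ell$ the point travels round a unit circle through $e$, in angular steps of at most $\vartheta$. This gives (S3) for large $\Lambda$.

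Call $i\in N_k$ *active* in sweep $k$ if $s_k<s_{\kappa(i)}+5$. Let $\beta=\beta_k\le v$ be the sum of the $w_i$ over active indices, and put $\bar a=\sum_{i\in N_k}a_i$. If $i\in N_k$ is inactive, then $a_i=0$ on $[s-1,\infty)$. Hence $\bar a$ and its first three derivatives are $O(\beta)$ on that half-line.

In block $J$, after steps of total weight $\tau c(J)$, place the point at
$$z(\tau)=\gamma(s+\tau v)-\tau D_{\bar a}\gamma(s),\qquad0\le\tau\le1.$$
This function is supported in $[s-1,s+2]$, so it lies in $X$ if $s\le s^*+5$. If $s>s^*+5$, it equals $\gamma(s+\tau v)$ and again lies in $X$.

In the Sobolev norm $|f|+|f'|+|f''|$, we have
$$z(\tau)-\gamma(s+\tau v)=O(\beta),\qquad z(\tau)-\gamma(s)=O(v).$$
By (3.9), $a=v-\bar a$ near the support of $z(\tau)$. Denoting $\tau$-derivatives by dots, we obtain, in $L^2$,
$$D_az-\dot z=D_v\big(z-\gamma(s+\tau v)\big)-D_{\bar a}\big(z-\gamma(s)\big)=O(v\beta).$$
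Moreover, $D_a^2z=O(v^2)$ and $\ddot z=O(v^2)$. Put $\varepsilon=c_i/c(J)$. By (3.10) and Taylor's formula,
$$S_iz=z+\varepsilon D_az+O\big(\varepsilon v^2/c(J)\big),\qquad z(\tau+\varepsilon)=z+\varepsilon\dot z+O(\varepsilon^2v^2).$$
Since $\varepsilon\le1/c(J)$ and these numbers sum to $1$ over $J$, the error of block $J$ in this sweep is
$$O\big(v_k\beta_k+v_k^2/c(J)\big).\tag{3.11}$$

In block $N_k$, let step $i$ lead from
$$z_i=\gamma(s+v)-\sum_{j\in N_k,\,j\ge i}D_{a_j}\gamma(s)$$
to $z_i+D_{a_i}\gamma(s)$. The block begins at $z(1)$ and ends at $\gamma(s_{k+1})$. Each $z_i$ is supported in $[s-1,s+2]$, and $z_i-\gamma(s)=O(v)$ in the Sobolev norm. An inactive index therefore causes no error. For an active index, (3.10) gives $S_iz_i=z_i+D_{a_i}z_i+O(w_i^2/c_i)$, so its error is
$$O\big(w_iv_k+w_i^2/c_i\big).\tag{3.12}$$

*Step 5: the total error.* Fix $i\in N$. Over the sweeps in which $i$ is active, the numbers $v_k=s_{k+1}-s_k$ sum to at most $6$. Each is at least $V_i$, so there are at most $6/V_i$ such sweeps. By (3.8), the errors (3.12) and the terms $v_k\beta_k$ in (3.11) sum to
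$$O\Big(\sum_{i\in N}w_i+\sum_{i\in N}\frac{w_i^2}{c_iV_i}\Big)=O(1/\Lambda).$$
There are at most $V^{-3}+11/V$ sweeps from $k'$ to $k_1$. By (3.7), the remaining terms in (3.11) sum to $O(V^{-3}\cdot V^2\cdot V/\Lambda)=O(1/\Lambda)$.

We end the stage with a jump of length $O(V)$ from $\gamma(s_{k_1+1})$ to $\gamma(s^+)$. The total error is $O(1/\Lambda)$, and $\Lambda$ can be arbitrarily large. ∎

For the class of spaces in Assertion 1.2, the total weight has to grow much more slowly.

**Theorem 3.5.** *If a schedule is convergent for uniformly convex spaces satisfying Opial's condition, then*
$$C_{k+1}-C_k=O\big(\exp(-\beta\sqrt{C_k})\big)\quad\text{for some }\beta>0.\tag{3.13}$$

*Proof.* Suppose that (3.13) fails. Then $C_k\to\infty$. We construct stages $r=1,2,\dots$ with arbitrarily small errors, together with numbers $\varepsilon_0=1$ and $0<\varepsilon_r\le\varepsilon_{r-1}/2$. We then renorm $\mathcal H$ so that Lemma 3.3 applies.

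*Step 1: the motion in stage $r$.* Take a small $V\in(0,1)$ and a large $k>k_0$ with $\omega=C_{k+1}-C_k>0$. Put $u=V/(1+\omega)$. Let $s_j=s^-$ for $k_0<j\le k+1$, and let $s_{j+1}=s_j+\omega u$ for $j\ge k+1$. Sweep $j$ will start at $\gamma(s_j)$.

Let $\ell$ be the first index with $s_\ell\ge s^-+2$, and let $k_1$ be the first with $s_{k_1+1}\ge s^-+5$. Then $k_1-k\le6(1+1/\omega)/V$. Put $s^+=s_{k_1+1}+V$ and $e_r=\gamma(s_\ell)$. This vector is orthogonal to $\gamma(s)$ for $s\le s^-$ and for $s\ge s^+$. In particular, $e,e_1,e_2,\dots$ are orthonormal.

As in the preceding proof, Lemma 2.5 gives a nonexpansive self-mapping of $L^2(\mathbb R)$ that fixes $0$, sends $\gamma(s)$ to $\gamma(s+u)$ for $s\le s_{k_1+1}$, and fixes $\gamma(s)$ for $s\ge s^+$. For $m_k<i\le m_{k+1}$, let $T_i$ be the orthogonal projection onto $L^2(\mathbb R)$ followed by this mapping.

Let such a step lead from $\gamma(s)$ to $\gamma(s+c_iu)$. Its error is $O(c_iu^2)$. These errors and the final jump to $\gamma(s^+)$ total $O(V)$.

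*Step 2: a polygonal excursion.* Put $n=\lfloor\sqrt{C_k}/3\rfloor$ and $\eta=\sqrt{\varepsilon_{r-1}}$, and define
$$\theta_j=\frac\pi6(1+\eta)^{j-n},\qquad p_j=(\cos\theta_j)e_r+(\sin\theta_j)e\qquad(0\le j\le n).$$
Let $Q_r$ be the orthogonal projection onto the plane spanned by $e_r$ and $e$. For $1\le j\le n$, let $f_j$ be the linear functional on this plane with $f_j(p_{j-1})=f_j(p_j)=1$.

For large $k$, the interval $(m_{k_0},m_k]$ contains $2n$ consecutive blocks, each of weight at least $n$. Assign them in order to the edges of the path
$$p_0\to p_1\to\dots\to p_n\to\dots\to p_1\to p_0.$$
If $i$ lies in the block of an edge $p\to p'$, and $f$ is the functional of that edge, set
$$T_ix=(1-\varepsilon_r)f(Q_rx)\,p'+x^\perp.\tag{3.14}$$
Here $x^\perp$ is the component of $x$ orthogonal to $e,e_1,\dots,e_r$. Condition (S2) holds for all new mappings. The mappings (3.14) also fix $\gamma(s^-)$, so the sweeps up to $k$ need no motion and have no error.

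A later sweep starts at $\gamma(s)=\alpha e_r+w$, where $0\le\alpha\le1$ and $w=\gamma(s)^\perp$. Just before the first block, jump to $\alpha p_0+w$. In the block of $p\to p'$, let step $i$ lead from $\alpha z+w$ to
$$\alpha\big((1-c_i)z+c_ip'\big)+w.$$
Since $z\in[p,p']$, we have $f(z)=1$, and the error is at most $c_i\varepsilon_r$. At the end of the block, jump to $\alpha p'+w$, which costs at most $\exp(-n)$. After the last block, jump back to $\gamma(s)$. Sweep $\ell$ visits $p_n$, so (S3) holds.

The total error of the stage is at most
$$O(V)+\frac{6(1+1/\omega)}V\big(2\theta_0+2n\exp(-n)+\varepsilon_rC_k\big).$$
For some $\beta>0$ depending only on $\eta$, we have $2\theta_0+2n\exp(-n)=O(\exp(-2\beta\sqrt{C_k}))$. Since (3.13) fails, there are arbitrarily large $k$ with $\omega\ge\exp(-\beta\sqrt{C_k})$. Choosing first $V$, then such a $k$, and finally $\varepsilon_r$, we make the error at most $2^{-r-4}$.

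*Step 3: the norm.* With the functionals of stage $r$, put
$$N_r(z)=\max\{|z|,|f_1(z)|,\dots,|f_n(z)|\},\qquad\Phi_r(x)=N_r(Q_rx)^2-|Q_rx|^2.$$
The inequality $|f_j(z)|>|z|$ holds only when the direction of $z$ or $-z$ lies strictly between $p_{j-1}$ and $p_j$. In that case,
$$f_j(z)^2-|z|^2\le|z|^2\tan^2(\eta\theta_{j-1}/2)\le\eta^2|z|^2\sin^2\theta_{j-1}\le\eta^2\langle z,e\rangle^2.$$
Hence
$$0\le\Phi_r(x)\le\varepsilon_{r-1}\langle x,e\rangle^2,\tag{3.15}$$
and $\Phi_r(x)=0$ whenever $Q_rx$ is a multiple of $e$ or of a vertex $p_j$. Define
$$\|x\|_r^2=|x|^2+(1-\varepsilon_r)\Phi_r(x)=\varepsilon_r|x|^2+(1-\varepsilon_r)\big(N_r(Q_rx)^2+|x-Q_rx|^2\big),$$
and put $\|x\|=\sup_r\|x\|_r$. These are norms. We have $|x|\le\|x\|\le\sqrt2\,|x|$ everywhere, and $\|x\|=|x|$ on $L^2(\mathbb R)$.

Suppose that $\|x\|,\|y\|\le1$ and $|x-y|\ge t>0$. The convexity of $\|\cdot\|_r^2-\varepsilon_r|\cdot|^2$ and the bound (3.15) give, respectively,
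$$\Big\|\frac{x+y}2\Big\|_r^2\le1-\frac{\varepsilon_rt^2}4,\qquad\Big\|\frac{x+y}2\Big\|_r^2\le1-\frac{t^2}4+\varepsilon_{r-1}.$$
Use the second estimate when $\varepsilon_{r-1}\le t^2/8$, and the first for the finitely many other $r$. This shows that $\|\cdot\|$ is uniformly convex.

Each $\Phi_r$ is weakly continuous, and $\Phi_r\to0$ uniformly on bounded sets. Thus $\|x\|^2-|x|^2$ is weakly sequentially continuous. If $x_j\rightharpoonup x$, it follows that
$$\limsup\|x_j-y\|^2=\limsup\|x_j-x\|^2+\|x-y\|^2,$$
which gives Opial's condition.

*Step 4: nonexpansiveness.* The mappings of Step 1 are $|\cdot|$-nonexpansive and take values in $L^2(\mathbb R)$, so they are $\|\cdot\|$-nonexpansive.

Now let $y=T_ix=tp'+x^\perp$ be given by (3.14). Then $\Phi_j(y)=0$ for $j\le r$, and $\Phi_j(y)\le\varepsilon_rt^2$ for $j>r$. Since $|t|\le(1-\varepsilon_r)N_r(Q_rx)$,
$$\|y\|^2\le(1+\varepsilon_r)t^2+|x^\perp|^2\le(1-\varepsilon_r)N_r(Q_rx)^2+|x-Q_rx|^2\le\|x\|^2.$$
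These linear mappings are therefore nonexpansive too. Lemma 3.3 gives a weakly divergent orbit in a uniformly convex Opial space. ∎

**Corollary 3.6.** *Let $m_k=k$.*

1. *If $\{c_i\}$ is nonincreasing, then (H$_p$) is equivalent to $C_k=O(k^{1/(p^2+p-1)})$. In particular, the schedule is convergent for Hilbert spaces if and only if $c_1+\dots+c_k=O(k^{1/5})$.*
2. *Let $c_i=c\,i^{-\sigma}$, where $0<c<1$ and $\sigma\ge0$. The schedule is convergent for Hilbert spaces if and only if $\sigma\ge4/5$. It is convergent for uniformly convex spaces satisfying Opial's condition if and only if $\sigma\ge1$.*

*Proof.* (1) Both conditions hold if $\{C_k\}$ is bounded, so assume $C_k\to\infty$. Put $\rho=p^2+p-1$. Under (H$_p$) we have $k>L_k$ for large $k$, and monotonicity gives
$$C_k^\rho-C_{k-1}^\rho\le\rho\,C_k^{p-1}L_kc_k\le\rho\,C_k^{p-1}(C_k-C_{k-L_k})=O(1).$$
Thus $C_k^\rho=O(k)$.

Conversely, $C_k^\rho=O(k)$ implies $L_k=o(k)$. For large $k$ and $k-L_k<i\le k$, we then have $c_i\le C_i/i\le2C_k/k$. The expression in (H$_p$) is therefore $O(C_k^\rho/k)=O(1)$. The last assertion follows from Theorem 3.4.

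(2) The Hilbert space statement follows from (1). If $\sigma>1$, then $\inf P_k>0$ and (U) holds. If $\sigma=1$, then $P_k\asymp k^{-c}$ and (U) holds with $\theta=1/c-1$. In both cases Theorem 3.2 applies. If $\sigma<1$, then $C_k\asymp k^{1-\sigma}$, so (3.13) fails and Theorem 3.5 applies. ∎

**Remark 3.7.** Constant weights violate (H$_2$) for every choice of $\{m_k\}$. Theorem 3.4 therefore shows that Assertion 1.2 fails in $\ell_2$. The gap in [4] is in estimate (3.17) of that paper, which applies only to those $n$ with $i(n)=i$ and so controls $\|x_n-T_ix_n\|$ only along a subsequence. By Corollary 3.6, the conclusion is restored in all the spaces considered there by taking $1-\alpha_n=c/i(n)$ with $0<c<1$, and no smaller power of $i(n)$ suffices.

We have not proved that (H$_p$) is necessary when $p>2$. For general schedules in the class of all uniformly convex Opial spaces, a gap also remains between (U) and (3.13).

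**Example 3.8.** Slower growth of the sweeps permits larger weights in Hilbert spaces. Let $c_i=c\,i^{-1/2}$ and $m_k=\lceil k^a\rceil$, where $0<c<1$ and $0<a\le1$. Then $C_k\asymp k^{a/2}$, $c_{m_k}\asymp1/C_k$ and $L_k=\lceil C_k^3\rceil\asymp k^{3a/2}$. The number $m_k-m_{k-L_k}$ is bounded if $a\le2/5$ and tends to infinity otherwise. By Theorem 3.4, this schedule is convergent for Hilbert spaces exactly when $a\le2/5$.

The exponent $1/2$ cannot be lowered by any choice of sweep lengths. Indeed, if $c_i=c\,i^{-\sigma}$ with $0\le\sigma<1/2$, then along the indices $k$ with $m_k>m_{k-1}$,
$$C_k(C_k-C_{k-1})\ge C_kc_{m_k}\asymp m_k^{1-2\sigma}\to\infty.$$

## References

1. Wang, L: An iteration method for nonexpansive mappings in Hilbert spaces. Fixed Point Theory Appl. 2007, Article ID 28619 (2007)
2. Osilike, MO, Isiogugu, FO, Nwokoro, PU: Hybrid iteration method for fixed points of nonexpansive mappings in arbitrary Banach spaces. Fixed Point Theory Appl. 2007, Article ID 64306 (2007)
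3. Wang, L, Chen, YJ, Du, RC: Hybrid iteration method for common fixed points of a finite family of nonexpansive mappings in Banach spaces. Math. Probl. Eng. 2009, Article ID 678519 (2009)
4. Deng, WQ: Fixed Point Theory Appl. 2012, Article 22 (2012)
5. Browder, FE: Convergence theorems for sequences of nonlinear operators in Banach spaces. Math. Z. 100, 201–225 (1967)
6. Barshad, K, Censor, Y: Strong convergence, perturbation resilience and superiorization of Generalized Modular String-Averaging with infinitely many input operators. arXiv:2603.14270 (2026)
7. Eskandari, R, Moslehian, MS: Convergence of random products of projections under infinite-periodic selections. arXiv:2609.13957 (2026)
8. Tseng, P: On the convergence of the products of firmly nonexpansive mappings. SIAM J. Optim. 2, 425–434 (1992)
9. Combettes, PL, Yamada, I: Compositions and convex combinations of averaged nonexpansive operators. J. Math. Anal. Appl. 425, 55–70 (2015)
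10. Baillon, JB, Bruck, RE: The rate of asymptotic regularity is $O(1/\sqrt n)$. In: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, pp. 51–81. Dekker, New York (1996)
11. Bravo, M, Cominetti, R, Pavez-Signé, M: Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces. Math. Program. 175, 241–262 (2019)
12. Genel, A, Lindenstrauss, J: An example concerning fixed points. Israel J. Math. 22, 81–86 (1975)
13. Hundal, HS: An alternating projection that does not converge in norm. Nonlinear Anal. 57, 35–61 (2004)
14. Xu, HK: Inequalities in Banach spaces with applications. Nonlinear Anal. 16, 1127–1138 (1991)
15. Browder, FE: Semicontractive and semiaccretive nonlinear mappings in Banach spaces. Bull. Amer. Math. Soc. 74, 660–665 (1968)
16. Reich, S: Weak convergence theorems for nonexpansive mappings in Banach spaces. J. Math. Anal. Appl. 67, 274–276 (1979)
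17. Valentine, FA: A Lipschitz condition preserving extension for a vector function. Amer. J. Math. 67, 83–93 (1945)
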